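# Limits of Feature Design for Spectral Learning of Refinement HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning of refinement HMMs relies on feature functions that capture the hidden states and give well-conditioned moment matrices. We show that such features need not exist. We construct models with $m$ hidden states per label, size polynomial in $m$, and Bayes error $o(1)$, and give the spectral estimator exact moments over all tokens. For every choice of ranks and normalized features, it either inverts a singular value below $\exp(-\Omega(m^{1/11}))$ or mislabels at least a $1/2-o(1)$ fraction of the tokens. The features may be designed with full knowledge of the model, and no complexity assumption is used. Conversely, every model has features that give nearly optimal accuracy with singular values at least $\exp(-\mathrm{poly}(\text{size}))$. The lower bound adapts the trace argument behind Enflo's Banach space without the approximation property.

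## 1 Introduction

Suppose we wish to predict labels $a_1\dots a_N$ from observations $x_1\dots x_N$, using labeled sequences for training. A refinement HMM (R-HMM) attaches an unobserved state $h_i\in\{1,\dots,m\}$ to each label. Stratos et al. (2013) estimate this model with a spectral algorithm. The user supplies features of the past, the future, the present observation, and the "destiny," which is everything except that observation. The algorithm reduces their dimension and inverts two moment matrices for each label.

The quality of the method depends on these features. Sample bounds for such algorithms grow with the inverse of the smallest singular value that is retained (Hsu et al., 2012; Cohen et al., 2012). Stratos et al. attribute their empirical gains from richer features to an increase in these singular values.

This suggests a route to a guarantee for all R-HMMs. If a direction in the state space affects the data, some feature should detect it. If no feature detects it, we should be able to discard it by lowering the rank. On this view, the only difficulty is to find the right features.

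In this paper, we show that this route is closed. We allow arbitrary features and separate ranks for each label, and we compute the moments exactly, with all tokens weighted equally. We normalize each feature vector to have second moment at most one, and call the smallest singular value inverted by the algorithm the *strength* of the design. The *size* of a model accounts for its alphabets, hidden states, sequence length and rarest label. We prove two results.

- There are R-HMMs of size $\mathrm{poly}(m)$ and Bayes error $o(1)$ on which every design of strength at least $\exp(-cm^{1/11})$ has error at least $1/2-o(1)$. Here $c>0$ is an absolute constant (theorem 5.1).
- Every R-HMM with $l$ labels and size $S$ has a design of strength at least $(\varepsilon/S)^{O(lm)}$ whose error is within $\varepsilon$ of the Bayes error (theorem 6.1).

Thus, for fixed accuracy, the best possible features have worst-case strength $\exp(-S^{\Theta(1)})$. For bounded features, the lower bound also holds on models that satisfy all the rank conditions of Stratos et al.

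The step that fails in the argument above is the discarding of weak directions. Our model has a chain of progressively weaker directions, and cutting the chain makes the remaining operators unstable. This happens wherever the cut is placed and however gradually it is made.

## 2 Related Work

The closest work is by Kulesza et al. (2014). They show that lowering the rank of a spectral estimator can cause large errors even when the omitted singular values are tiny. Their examples fix the statistics used by the learner. Kulesza et al. (2015) then prove that, for a weighted squared loss, the problem disappears with sufficiently rich statistics. Balle et al. (2019) give an $\ell_2$ guarantee for truncating weighted automata. We show that for labeling error there are models on which no choice of statistics permits a well-conditioned truncation.

HMMs can encode noisy parity (Mossel and Roch, 2005). That gives a conditional bound against all efficient learners, but it does not address our question. A parity model has excellent features, namely the partial parities, and the difficulty lies in finding them.

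The growth of projection errors in $\ell_1$-type norms is a recognized obstacle. Guth Jarkovský et al. (2020) control it in trace norm by merging approximations along a tree. Liu and Moitra (2024), who learn from conditional queries, avoid it with nonlinear projections in relative entropy. Our example shows that the obstacle cannot be removed from the R-HMM estimator by a better choice of linear projections.

Several of our tools are classical. Comparing normalized traces on successive blocks is due to Enflo (1973), and was developed by Davie (1973) and Szankowski (1978). Cauchy vectors are a standard way to measure $\ell_1$ norms (Indyk, 2006; Sohler and Woodruff, 2011). Simulating signed weights by a stochastic automaton goes back to Turakainen (1969). Our upper bound is a form of balanced truncation (Moore, 1981).

## 3 The Model and the Estimator

This section fixes the class of estimators to which our bounds apply. Proofs throughout the paper are deferred to the appendix.

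### 3.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $[[\cdot]]$ be the indicator of a statement. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of all entries.

### 3.2 R-HMMs

An R-HMM has $l$ labels, $n$ observations, and $m$ hidden states per label. Its parameters are initial column vectors $\pi^a$, emission row vectors $o^a_x$, transition matrices $T^{a'|a}$, and stopping row vectors $f^a$. A labeled sequence has probability

$$f^{a_N}\,\mathrm{diag}(o^{a_N}_{x_N})\,T^{a_N|a_{N-1}}\cdots T^{a_2|a_1}\,\mathrm{diag}(o^{a_1}_{x_1})\,\pi^{a_1}.\tag{1}$$

We call a label *plain* if it has a single hidden state. Splitting that state into $m$ identical copies gives the usual form without changing the distribution.

Let $\gamma_a$ be the expected number of occurrences of label $a$ in a sequence. The *size* of the model, assumed finite, is

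$$S=\max\{2,\ l,\ m,\ n,\ \mathbf E[N^2],\ \max_a 1/\gamma_a\}.$$

The *error* of a tagger is its expected number of incorrect labels divided by $\mathbf E[N]$. The *Bayes error* is the least error of any tagger.

### 3.3 Designs

At position $i$, define

$$\begin{aligned}
P&=(a_1\dots a_i,\ x_1\dots x_{i-1}) &&\text{(past)}\\
F&=(a_i\dots a_N,\ x_i\dots x_N) &&\text{(future)}\\
F'&=(a_{i+1}\dots a_N,\ x_{i+1}\dots x_N) &&\text{(next future)}\\
D&=(P,F') &&\text{(destiny).}
\end{aligned}$$

Expectations over positions give equal weight to all tokens: we sum over $i$, take the expectation, and divide by $\mathbf E[N]$. The past and future are then independent given $(a_i,h_i)$, as are $x_i$ and $D$.

Stratos et al. instead describe drawing one position from each sequence. That weights a token by $1/N$, which can couple its past and future when lengths vary. We use the weighting under which their derivation holds.

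**Definition.** *A* design *specifies, for each label $a$, ranks $r_a,r'_a\ge1$ and functions*

$$\phi^a(F),\ \psi^a(P)\in\mathbb R^{r_a},\qquad \xi^a(x),\ \upsilon^a(D)\in\mathbb R^{r'_a}.$$

*Each of these vectors has expected squared norm at most one given $a_i=a$. The design is* bounded *if their norms never exceed one.*

These functions represent the features after dimensionality reduction. They cover the SVD projections of Stratos et al. and any other choice of projections. The normalization only fixes a scale, since rescaling features does not change the estimator's output.

The observable blocks are

$$\begin{aligned}
\Sigma^a&=\mathbf E[\phi^a(F)\psi^a(P)^\top\mid a_i=a]\\
\Lambda^a&=\mathbf E[\xi^a(x_i)\upsilon^a(D)^\top\mid a_i=a]\\
d^a_x&=\mathbf E\big[[[x_i=x]]\,\upsilon^a(D)^\top\mid a_i=a\big]\\
D^{a'|a}(v)&=\mathbf E\big[[[a_{i+1}=a']]\,(v\,\xi^a(x_i))\,\phi^{a'}(F')\psi^a(P)^\top\mid a_i=a\big].
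\end{aligned}$$

Here $v$ is a row vector, and $a'$ may be the stop symbol $*$, with $\phi^*=1$. The *strength* of the design is the smallest singular value among all $\Sigma^a$ and $\Lambda^a$. It must be positive for the estimator to be defined.

The estimator starts from the vector $\mathbf E\big[[[a_1=a]]\,\phi^a(F)\mid i=1\big]$. For a step that emits $x$ and moves from $a$ to $a'$, it applies the matrix

$$D^{a'|a}\big(d^a_x(\Lambda^a)^{-1}\big)\,(\Sigma^a)^{-1}.$$

This assigns a real weight to each labeled sequence. Given the observations, let $\hat\mu(a,i)$ be the total weight of the labelings with $a_i=a$. The tagger outputs $\arg\max_a\hat\mu(a,i)$.

The next proposition expresses these weights in the model's own coordinates. Define

- $G^a$ with columns $\mathbf E[\phi^a(F)\mid a_i=a,h_i=h]$,
- $V^a$ with rows $\mathbf E\big[[[h_i=h]]\,\psi^a(P)^\top\mid a_i=a\big]$,
- $W^a$ with rows $\mathbf E\big[[[h_i=h]]\,\upsilon^a(D)^\top\mid a_i=a\big]$,
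- $O^a$ with rows $o^a_x$, and $\Xi^a$ with columns $\xi^a(x)$.

The *forward vector* $\alpha(P)$ lists the joint probabilities of the prefix $P$ and each value of $h_i$.

**Proposition 3.1.** *Define the idempotent matrices*

$$\Pi^a=V^a(\Sigma^a)^{-1}G^a,\qquad Q^a=O^aW^a(\Lambda^a)^{-1}\Xi^a,$$

*and let $\tilde o^a_x$ be row $x$ of $Q^aO^a$. The estimated weight of a sequence is given by (1), with each $\mathrm{diag}(o^a_x)$ replaced by $\mathrm{diag}(\tilde o^a_x)\Pi^a$. The range of $\Pi^a$ lies in the span of the forward vectors at label $a$. At a plain label the replacement changes nothing.*

## 4 A Matrix with No Stable Truncation

We first construct the linear-algebraic core of the example. Section 4.1 shows that cutting off a certain chain of subspaces creates a block of large $\ell_1$ norm. Section 4.2 makes that norm visible on typical inputs.

Throughout, $J$ is a sufficiently large power of two, and

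$$k=J^3,\qquad \eta=\frac1{32J},\qquad \omega=10\ln k.$$

### 4.1 Overlapping Bases

Let $H$ be the $k\times k$ normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm k^{-1/2}$. The following $2k^2\times2k^2$ matrix is also orthogonal:

$$U=\frac1{\sqrt2}\begin{pmatrix}H\otimes I& I\otimes H\\ I\otimes I&-H\otimes H\end{pmatrix}.$$

Let $\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_{J+1}$, where each $\mathcal E_j$ is a copy of $\mathbb R^{k^2}$. Write $E_j$ for the orthogonal projection onto $\mathcal E_j$. For $j\in[J]$, define $U_j:\mathbb R^{2k^2}\to\mathcal E$ by placing the upper half of $Uc$ in $\mathcal E_j$ and the lower half in $\mathcal E_{j+1}$.

For a linear map $\Theta$ on $\mathcal E$, define its blocks and normalized traces by

$$\Theta_{j'j}=U_{j'}^\top\Theta U_j,\qquad \tau_j=\mathrm{tr}(\Theta E_j)/k^2.$$

Every block of the identity map has $\ell_1$ norm at most $2k^{5/2}$. A map that preserves the start of the chain and suppresses its end must have a much larger block.

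**Proposition 4.1.** *If $\tau_1\ge3/4$ and $\tau_{J+1}<1/2$, then there is $j\in[J]$ such that*

$$\|\Theta_{jj}\|_1\ge\frac{\sqrt J}{4}\,k^{5/2}\qquad\text{and}\qquad\|\Theta_{i+1,i}\|_1\ge k^{5/2}\ \text{ for all } i<j.$$

The second inequality will ensure that the large block can be reached from the start.

### 4.2 Test Vectors

Call a nonnegative random variable $Z$ *spread* if $\Pr(Z<u)\le u$ for all $u\ge\eta$.

**Lemma 4.1.** *If $Z_1,\dots,Z_r$ are spread and $r\le8J$, then $Z_1\cdots Z_r\ge e^{-4r}$ with probability at least $1/2$. Independence is not required.*

Let $\mathcal C$ be a list of $k^3$ nonzero vectors in $\mathbb R^{2k^2}$, and let $\mathcal Y=[J]\times\mathcal C$. We refer to $\{j\}\times\mathcal C$ as *layer $j$*. For $y=(j,c)$, define a vector $u_y\in\mathcal E$ and a linear map $\Delta:\mathcal E\to\mathbb R^{\mathcal Y}$ by

$$u_y=\frac{U_jc}{\|c\|_1},\qquad (\Delta z)(y)=\frac{c^\top U_j^\top z}{6\omega\sqrt k\,|\mathcal C|}.$$

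Set $g_\Theta(y',y)=(\Delta\Theta u_y)(y')$, and write $g$ for $g_I$.

**Proposition 4.2.** *There is a list $\mathcal C$ spanning $\mathbb R^{2k^2}$ with the following properties.*

*(a) For every $y$, we have $\sum_{y'}|g(y',y)|\le1/2$.*

*(b) Fix any $\Theta$, and let $y,y'$ be independent and uniform in layers $j,j'$. There are spread variables $Z_1,Z_2,Z_3$, determined by $y,y'$, such that*

$$|\mathcal C|\,|g_\Theta(y',y)|=Z_1Z_2Z_3\,\frac{\|\Theta_{j'j}\|_1}{48\,\omega^2k^{5/2}}.$$

*(c) For every $\Theta$ and $j$, we have $\|\Theta_{jj}\|_1\le k^6\max|g_\Theta(y',y)|$, where the maximum is over $y,y'$ in layer $j$.*

We fix such a list. Since it spans, $\Delta$ is injective.

## 5 The Lower Bound

We now turn $g$ into an R-HMM. Section 5.1 builds a distribution over strings, called *words*, that no strong design estimates accurately. Section 5.2 converts the inaccuracy into labeling errors.

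### 5.1 A Distribution over Words

Let $\mathcal S=\{-1,-1+\eta,\dots,1\}$. An *inner symbol* is a pair $x=(y,s)\in\mathcal Y\times\mathcal S$. An *inner state* is a triple $(y,s,b)$ with a hidden sign $b=\pm1$. The number of inner states is

$$m=2|\mathcal Y||\mathcal S|=2J^{10}(64J+1).$$

For $v_0,v_1\in\mathbb R^{\mathcal Y}$, define a vector over inner states by

$$[v_0,v_1](y,s,b)=\frac{v_0(y)+b\,s\,v_1(y)}{2|\mathcal S|}.$$

We call $v_1$ its *signed part*. Complete $|g|$ to a stochastic matrix by setting

$$\bar g(y',y)=|g(y',y)|+\frac{1-\sum_{y''}|g(y'',y)|}{|\mathcal Y|}.$$

For $r\in[-1,1]$, let $\nu_{y,r}=[\bar g(\cdot,y),\ r\Delta u_y]$. By proposition 4.2(a), this is a probability vector with every entry at least $1/(2m)$.

A word is generated as follows.

- An entry state $x_0=(y_0,s_0)$ is chosen uniformly with $y_0$ in layer 1. It emits its own name and moves to an inner state drawn from $\nu_{y_0,s_0}$.
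- An inner state $(y,s,b)$ emits $(y,s)$. With probability $1/2$ it moves to an inner state drawn from $\nu_{y,b}$.
- Otherwise it moves to an exit state, which emits $(y,s,b)$ and ends the word.

Entry, inner and exit symbols belong to disjoint alphabets. We write a word as $w=(x_0;\,x_1\dots x_t;\,x',b)$, and its probability as $p(w)$.

Suppose an R-HMM uses this process as a component. The inner states share one label $\star$, which can be entered only through the entry states, and each entry and exit state has its own plain label. By proposition 3.1, a design replaces $p(w)$ by a weight $\hat p(w)$.

We compare $\hat p$ with $p$ using the following distributions.

- $q_0$ is uniform on all *short* words, meaning those with $t=1$. This includes words with $x'\ne x_1$, for which $p(w)=0$.
- For $j\in[J]$, the distribution $q_j$ has $t=j-1+J$. The symbols $x_0,\dots,x_t$ lie in layers $1,2,\dots,j$, followed by $J$ further copies of $j$. They are independent and uniform subject to these layers. The exit symbol is $(x_t,+1)$.

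**Proposition 5.1.** *For every design of strength at least $2^{-J/4}$, at least one of the following holds.*

*(a) Some short word has $|\hat p(w)-p(w)|>m^{-5}$.*

*(b) For some $j\in[J]$, a word drawn from $q_j$ satisfies $|\hat p(w)|\ge2^Jq_j(w)$ with probability at least $1/2$.*

In particular, a strong design that is accurate on short words assigns total absolute weight at least $2^{J-1}$ to words of length $O(J)$.

### 5.2 The Labeling Problem

Let $q=\frac12q_0+\frac1{2J}\sum_{j=1}^Jq_j$. This distribution is generated by a Markov chain with one state for each feasible combination of mixture component, position and symbol. There are $\mathrm{poly}(J)$ states, and each is visited with probability at least $1/\mathrm{poly}(J)$.

Figure 1 defines the full model. A sequence has one of two classes, and its first observation is a reliable cue to that class. The trials that follow have the same distribution of observations in both classes. The classes differ in how finely those trials are labeled.

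> **Parameters:** $\delta=m^{-9}$ and $\kappa=\delta^4$.
>
> **[Cue]** Choose a class $Y\in\{\mathsf A,\mathsf B\}$ uniformly. Emit $Y$ with probability $1-1/J$, and the other class otherwise.
>
> **[Trials]** Choose $\lambda\in\{1,2\}$ uniformly and emit it as a marker. Then generate a word from $p$ with probability $1/(1+\lambda)$, and from $q$ otherwise. Repeat this step with probability $1-\kappa$.
>
> **[Padding]** Emit a blank with label $\mathrm{pad}_Y$. Repeat with probability $1-\kappa^2$, and otherwise stop.
>
> **[Labels]** The two classes use disjoint copies of all states. The inner states of $p$ in class $\mathsf A$ share the label $\star$. Every other state has its own plain label.

Figure 1: The R-HMM used in the lower bound.

Class $\mathsf B$ is estimated exactly. Any error in class $\mathsf A$ accumulates over the trials and overwhelms the cue. This gives our main result.

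**Theorem 5.1.** *For every sufficiently large power of two $J$, the R-HMM in figure 1 has $m=\Theta(J^{11})$, size $\mathrm{poly}(J)$, and Bayes error at most $2/J$. With exact observable blocks, every design of strength at least $2^{-J/4}$ has error at least $1/2-1/J$.*

### 5.3 Scope of the Bound

The consistency theorem of Stratos et al. assumes that every hidden state has positive probability. It also assumes that, at every label, each of the four matrices of conditional feature means has rank $m$. These are their Conditions 6.1 and 6.2. Imposing them does not remove the obstruction.

**Corollary 5.1.** *There are R-HMMs arbitrarily close to the one in figure 1, with the same $l,m,n$, that satisfy both conditions for simple indicator features and have Bayes error at most $3/J$. On these models, every bounded design of strength at least $2^{1-J/4}$ has error at least $1/2-2/J$.*

The proof of theorem 5.1 also covers two modifications of the estimator. One may decode with $|\hat\mu(a,i)|$ in place of $\hat\mu(a,i)$. One may also replace $(\Sigma^\star)^{-1}$ by any matrix of norm at most $2^{J/4}$, such as a ridge inverse or truncated pseudoinverse of that norm. In the latter case no assumption on the strength is needed, provided the other inverses exist.

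The theorem concerns this family of estimators. The labeling problem itself is easy, since copying the cue is nearly optimal.

We also do not analyze the sampling distribution of designs with strength below $2^{-J/4}$. For such a design, an exponentially small perturbation of one block makes the estimator undefined. Hence no choice of features supports a guarantee based only on estimating the blocks to inverse-polynomial accuracy.

## 6 An Upper Bound

The loss of conditioning in theorem 5.1 is the worst possible, up to the polynomial in the exponent.

**Theorem 6.1.** *For every R-HMM of size $S$ and every $0<\varepsilon<1/2$, there is a bounded design of strength at least $(\varepsilon/S)^{O(lm)}$ whose error, with exact observable blocks, is at most the Bayes error plus $\varepsilon$.*

The design is constructed from the true model. We assign a scale to each of the at most $lm$ directions in the state space, and truncate at a large gap between scales. The pigeonhole principle supplies such a gap, although it may occur at an exponentially small scale. Theorem 5.1 shows that an exponentially small scale is sometimes unavoidable.

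## 7 Conclusion

We have shown that feature design and rank selection cannot make the spectral R-HMM estimator both accurate and well conditioned on all models. With exact moments and optimal features, the worst-case strength compatible with a fixed small excess error is $\exp(-S^{\Theta(1)})$. A well-conditioned method for general R-HMMs must therefore change the estimator itself. Our bounds are asymptotic, and the exact power of $S$ remains open.

## Appendix

**Proof of proposition 3.1.** Conditional independence gives

$$\Sigma^a=G^aV^a,\qquad \Lambda^a=\Xi^aO^aW^a,\qquad d^a_x=o^a_xW^a,$$

$$D^{a'|a}(v)=G^{a'}T^{a'|a}\,\mathrm{diag}(v\,\Xi^aO^a)\,V^a.$$

For $a'=*$, replace $G^{a'}T^{a'|a}$ by $f^a$. The first two identities show that $\Pi^a$ and $Q^a$ are idempotent.

The initial vector is $G^a\pi^a$, and each step applies $G^{a'}T^{a'|a}\mathrm{diag}(\tilde o^a_x)V^a(\Sigma^a)^{-1}$. Multiplying these matrices gives the stated formula. The claim about the range follows from

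$$V^a=\gamma_a^{-1}\sum_P\alpha(P)\psi^a(P)^\top.$$

At a plain label, $\Sigma^a$ and $\Lambda^a$ have rank at most one. Invertibility forces $r_a=r'_a=1$, so $\Pi^a=1$ and $Q^aO^a=O^a$. □

**Proof of proposition 4.1.** Direct multiplication, using $H^2=I$, gives $U_jU_j^\top=E_j+E_{j+1}$ and

$$U_j^\top(E_j-E_{j+1})U_j=\begin{pmatrix}0&H\otimes H\\H\otimes H&0\end{pmatrix},\tag{2}$$

$$U_{j+1}^\top U_j=\frac12\begin{pmatrix}H\otimes I&-I\otimes H\\ I\otimes H&-H\otimes I\end{pmatrix}.\tag{3}$$

The entries of (2) have magnitude at most $1/k$. Hence

$$k^2|\tau_j-\tau_{j+1}|=\big|\mathrm{tr}\big(\Theta_{jj}\,U_j^\top(E_j-E_{j+1})U_j\big)\big|\le\|\Theta_{jj}\|_1/k.$$

For $i<J$ we have $E_{i+1}=U_iU_i^\top U_{i+1}U_{i+1}^\top$. The entries of (3) have magnitude at most $1/(2\sqrt k)$, so

$$k^2|\tau_{i+1}|=\big|\mathrm{tr}\big(\Theta_{i+1,i}\,U_i^\top U_{i+1}\big)\big|\le\|\Theta_{i+1,i}\|_1/(2\sqrt k).$$

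Let $j_1$ be the first index with $\tau_{j_1+1}<1/2$. Some $j\le j_1$ has $\tau_j-\tau_{j+1}\ge1/(4J)$. The first inequality gives

$$\|\Theta_{jj}\|_1\ge k^3/(4J)=k^{5/2}\sqrt J/4.$$

For $i<j$ we have $\tau_{i+1}\ge1/2$, and the second inequality gives $\|\Theta_{i+1,i}\|_1\ge k^{5/2}$. □

**Proof of lemma 4.1.** With probability at least $1-r\eta\ge3/4$, every $Z_i$ is at least $\eta$. Let $L_i=\max\{0,-\ln\max(Z_i,\eta)\}$. Then

$$\mathbf E[L_i]=\int_0^{\ln(1/\eta)}\Pr(Z_i<e^{-x})\,dx\le1.$$

By Markov's inequality, $\sum_iL_i\le4r$ with probability at least $3/4$. When both events occur, the product is at least $e^{-4r}$. □

**Proof of proposition 4.2.** We first find a list such that a uniform $c\in\mathcal C$ satisfies

$$\mathbf E|c_i|\le\omega\quad\text{for every coordinate } i,\tag{4}$$

$$\Pr\big(|c^\top z|<u\|z\|_1\big)\le u\quad\text{for all } z\ne0,\ u\ge\eta/2.\tag{5}$$

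Draw $k^3$ vectors with independent standard Cauchy coordinates. For each such vector, $c^\top z/\|z\|_1$ is standard Cauchy. The event in (5) therefore has probability at most $2u/\pi$.

We use the uniform convergence theorem of Vapnik and Chervonenkis (1971). For $M$ independent samples in $\mathbb R^r$, with probability at least $1-1/M$, the empirical frequency of every halfspace is within $O(\sqrt{r\ln M/M})$ of its probability. The event in (5) is a difference of two nested halfspaces. Its empirical frequency is thus at most $2u/\pi+O(\sqrt{\ln k/k})$, simultaneously for all $z$ and $u$.

Now clip each coordinate to $[-k^3,k^3]$. The expected fraction of vectors changed is at most $2/k$, so this fraction is at most $k^{-1/2}$ with probability $1-o(1)$. Both error terms are $o(\eta)$, because $\eta=k^{-1/3}/32$. This proves (5), which also implies that $\mathcal C$ spans.

A clipped coordinate has expected magnitude at most $1+3\ln k$. Its empirical mean magnitude is a sum of $k^3$ independent variables in $[0,1]$, with total mean at most $1+3\ln k$. The exponential of that sum has expectation at most $e^{(e-1)(1+3\ln k)}$. The sum therefore exceeds $10\ln k$ with probability $O(k^{-4})$. A union bound over the $2k^2$ coordinates proves (4).

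*(a)* Each row and column of (3) has $\ell_1$ norm $\sqrt k$. Also $U_j^\top U_j=I$, and $U_{j'}^\top U_j=0$ when $|j-j'|>1$. By (4),

$$\sum_{y'}|g(y',y)|\le\frac1{6\sqrt k}\sum_{j'}\|U_{j'}^\top u_y\|_1\le\frac{1+2\sqrt k}{6\sqrt k}\le\frac12.$$

*(b)* Write $M=\Theta_{j'j}$, $y=(j,c)$ and $y'=(j',c')$. Set

$$Z_1=\frac{|c'^\top Mc|}{\|Mc\|_1},\qquad Z_2=\frac{4\|Mc\|_1}{\|M\|_1},\qquad Z_3=\frac{2k^2\omega}{\|c\|_1},$$

where a ratio with zero denominator is taken to be one. The stated identity follows by multiplication. The variable $Z_1$ is spread by (5), conditionally on $c$. The variable $Z_3$ is spread by (4) and Markov's inequality.

For $Z_2$, assume $M\neq0$ and give each row $M_i$ the weight $\|M_i\|_1/\|M\|_1$. If $Z_2<u$, the rows with $|M_ic|<(u/2)\|M_i\|_1$ have total weight greater than $1/2$. For $u\ge\eta$, their expected weight is at most $u/2$ by (5). Hence $\Pr(Z_2<u)\le u$.

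*(c)* By lemma 4.1, some pair $y,y'$ has $Z_1Z_2Z_3\ge e^{-12}$. Apply (b), and use $48e^{12}\omega^2k^{11/2}\le k^6$ for large $k$. □

**Proof of proposition 5.1.** Assume that (a) fails, so all short words are estimated to within $m^{-5}$. We omit the superscript $\star$, and write $T=T^{\star|\star}$.

*Step 1: the emissions are exact.* The rows of $Q$ outside the inner alphabet vanish. Its restriction to inner symbols is therefore idempotent. For a short word,

$$\hat p(x_0;x;x',b)=\frac{Q(x,x')\,(\Pi\nu_{x_0})(x',b)}{2|\mathcal C||\mathcal S|}.\tag{6}$$

Fix $x_0$ and $b$, and view this as a matrix in $x,x'$. The corresponding matrix for $p$ is diagonal, with diagonal entries at least $1/(4m|\mathcal C||\mathcal S|)\ge m^{-2}$. The two matrices have order $m/2$ and differ entrywise by at most $m^{-5}$, so (6) is nonsingular.

It follows that the restriction of $Q$ is a nonsingular idempotent, hence the identity. Thus $\tilde o_x=o_x$ for all $x$.

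*Step 2: the design defines a map on $\mathcal E$.* Every forward vector at $\star$ is a linear combination of the vectors $\nu_{y,r}$. By proposition 3.1, every vector in the range of $\Pi$ has the form $[v_0,\Delta z]$. Since $\Delta$ is injective, there is a unique linear map $\Theta$ such that the signed part of $\Pi[0,\Delta z]$ is $\Delta\Theta z$ for all $z$.

We will also use the following identity, obtained by summing over the hidden sign. For $x=(y,s)$,

$$T\,\mathrm{diag}(o_x)\,[v_0,v_1]=\frac1{2|\mathcal S|}\big[v_0(y)\,\bar g(\cdot,y),\ \ s\,v_1(y)\,\Delta u_y\big].\tag{7}$$

*Step 3: the first trace is large.* The signed part of $v=[v_0,v_1]$ is recovered by

$$v_1(y)=L_yv,\qquad\text{where } L_yv=|\mathcal S|\sum_{b=\pm1}b\,v(y,1,b).$$

For $y,y_0$ in layer 1, equation (6) therefore gives

$$g_\Theta(y,y_0)=|\mathcal C||\mathcal S|^2\sum_{s_0,b=\pm1}s_0\,b\ \hat p\big((y_0,s_0);(y,1);(y,1),b\big).$$

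The same identity holds with $g$ and $p$. Thus, on layer 1,

$$|g_\Theta-g|\le4|\mathcal C||\mathcal S|^2m^{-5}\le m^{-3}.$$

Apply proposition 4.2(c) to $\Theta-I$. Since $k^6\le m^2$, we obtain $\|\Theta_{11}-I\|_1\le1/m$. The entries of $U_1^\top E_1U_1$ have magnitude at most one, so $|\tau_1-1|\le1/m$.

*Step 4: the last trace is small.* For $y,y'$ in layer $J$,

$$g_\Theta(y',y)=(L_{y'}V)\,\Sigma^{-1}\,G\,[0,\Delta u_y].$$

Each inner state has probability at least $1/(2m)$ given the label $\star$. The normalization of $\phi$ then bounds the norm of each column of $G$ by $\sqrt{2m}$. Since $\|[0,\Delta u_y]\|_1\le1/2$, we have $\|G[0,\Delta u_y]\|\le\sqrt m$.

By (7) and induction, the true forward vector at the $i$th inner token of a word has signed part supported on layers at most $i+1$. Thus $L_{y'}\alpha(P)=0$ unless $i\ge J-1$. Among tokens labeled $\star$, the event $i\ge J-1$ has probability $2^{2-J}$.

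Now $L_{y'}V$ is the conditional expectation, given $\star$, of

$$\frac{L_{y'}\alpha(P)}{\|\alpha(P)\|_1}\,\psi(P)^\top.$$

The scalar factor has magnitude at most $|\mathcal S|$ and vanishes outside that event. Cauchy–Schwarz gives $\|L_{y'}V\|\le|\mathcal S|\,2^{1-J/2}$.

Since $\|\Sigma^{-1}\|\le2^{J/4}$, we conclude that $|g_\Theta(y',y)|\le m^22^{-J/4}$. Proposition 4.2(c) yields

$$|\tau_{J+1}|\le\|\Theta_{JJ}\|_1\le m^42^{-J/4}<1/2.$$

This norm bound is the only property of $\Sigma^{-1}$ used in the proof.

*Step 5: the weights grow.* Take $j$ from proposition 4.1 and draw $w$ from $q_j$, writing $x_i=(y_i,s_i)$. For fixed $y_0,\dots,y_t$, equation (7) shows that $\hat p(w)$ is affine in each of $s_0,\dots,s_t$.

A term contains every $s_i$ only if it uses the signed part at every step. The coefficient of $s_0\cdots s_t$ is therefore

$$A_{-1}=\frac{1}{2|\mathcal C||\mathcal S|}\,(2|\mathcal S|)^{-t}\prod_{i=1}^tg_\Theta(y_i,y_{i-1})
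=q_j(w)\,2^{-(t+1)}\prod_{i=1}^t|\mathcal C|\,g_\Theta(y_i,y_{i-1}),$$

where we used $q_j(w)=(|\mathcal C||\mathcal S|)^{-(t+1)}$.

Let $A_i$ be the coefficient of $s_{i+1}\cdots s_t$ after substituting $s_0,\dots,s_i$. Then $A_t=\hat p(w)$, and $A_i$ is affine in $s_i$ with slope $A_{i-1}$.

An interval of length $u\ge\eta$ contains at most $u/\eta+1\le u|\mathcal S|$ points of $\mathcal S$. Conditioning on the $y$'s and the earlier $s$'s therefore shows that $2|A_i|/|A_{i-1}|$ is spread. As before, this ratio is taken to be one if its denominator vanishes.

These $t+1$ variables, together with the $3t$ variables from proposition 4.2(b), number at most $8J$, since $t<2J$. By lemma 4.1 and proposition 4.1, with probability at least $1/2$,

$$\frac{|\hat p(w)|}{q_j(w)}\ge4^{-2J}\,e^{-32J}\,(48\omega^2)^{-2J}\left(\frac{\sqrt J}4\right)^{J}.$$

Since $\omega=O(\ln J)$, the right side exceeds $2^J$ for large $J$. This proves (b). □

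The proof of the main theorem needs an anticoncentration bound. We derive it by the characteristic-function method of Esseen (1968).

**Lemma A.1.** *Let $\ell_1,\ell_2,\dots$ be i.i.d. in $\mathbb R\cup\{-\infty\}$, with $\Pr(|\ell_1|\ge\delta)\ge\delta$ for some $0<\delta\le1$. Let $R\ge1$ be an independent geometric variable with stopping probability $\kappa\le1/2$. For $K\ge1$,*

$$\Pr\big(|\ell_1+\dots+\ell_R|\le K\big)\le24K\delta^{-3/2}\sqrt\kappa.$$

*Proof.* Set $e^{\mathrm i\theta(-\infty)}=0$ and $\chi(\theta)=\mathbf E[e^{\mathrm i\theta\ell_1}]$. The corresponding transform of the sum is

$$\chi_R(\theta)=\frac{\kappa\chi(\theta)}{1-(1-\kappa)\chi(\theta)}.$$

Let $\ell'$ have the law of $\ell_1$ given $|\ell_1|\ge\delta$, with $-\infty$ replaced by $1$. Then $1-\mathrm{Re}\,\chi(\theta)\ge\delta\,\mathbf E[\sin^2(\theta\ell'/2)]$. By Jensen's inequality,

$$|\chi_R(\theta)|\le\frac{\kappa}{\kappa+\frac12(1-\mathrm{Re}\,\chi(\theta))}\le\mathbf E\left[\frac{\kappa}{\kappa+\frac\delta2\sin^2(\theta\ell'/2)}\right].$$

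For fixed $\ell'$, the expression in brackets has period at most $2\pi/\delta$ in $\theta$. Its mean over a period is $\kappa/\sqrt{\kappa(\kappa+\delta/2)}\le\sqrt{2\kappa/\delta}$. Hence

$$\int_{-1/K}^{1/K}|\chi_R(\theta)|\,d\theta\le\Big(\frac2K+\frac{2\pi}\delta\Big)\sqrt{2\kappa/\delta}\le12\,\delta^{-3/2}\sqrt\kappa.$$

Finally, the function

$$K\int_{-1/K}^{1/K}(1-K|\theta|)e^{\mathrm i\theta x}\,d\theta=\left(\frac{\sin(x/2K)}{x/2K}\right)^2$$

is nonnegative, and is at least $1/2$ when $|x|\le K$. Taking its expectation at $x=\ell_1+\dots+\ell_R$ proves the lemma. □

**Proof of theorem 5.1.** The model has $\mathrm{poly}(J)$ labels and observations, and each label has expected count at least $1/\mathrm{poly}(J)$. Its length is built from bounded and geometric variables with polynomial means. Its size is therefore $\mathrm{poly}(J)$.

The expected number of tokens before the padding is $O(J/\kappa)$, whereas the padding has mean length $\kappa^{-2}$. Padding thus accounts for at least a $1-1/J$ fraction of the tokens. Labeling it according to the cue gives error at most $2/J$.

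Fix a design of strength at least $2^{-J/4}$. For a random trial $(\lambda,w)$, define

$$\rho(\lambda,w)=\frac{\hat p(w)+\lambda q(w)}{p(w)+\lambda q(w)},\qquad \ell=\ln|\rho(\lambda,w)|.$$

We claim that $\Pr(|\ell|\ge\delta)\ge\delta$, and consider the two cases of proposition 5.1.

In case (a), take the short word given by the proposition. It has $q(w)\ge m^{-3}$. Suppose $|\ell|<\delta$ at this word for both values of $\lambda$, so that $|\rho^2-1|\le3\delta$ for both. Use the identity

$$(\hat p+2q)^2-(\hat p+q)^2=2\hat pq+3q^2$$

and its counterpart for $p$. They give

$$2q\,|\hat p-p|\le3\delta\big((p+2q)^2+(p+q)^2\big)\le39\delta.$$

Thus $|\hat p-p|\le20m^{-6}\le m^{-5}$, a contradiction. So $|\ell|\ge\delta$ for one value of $\lambda$, and that trial has probability at least $m^{-3}/4\ge\delta$.

In case (b), Markov's inequality gives $p(w)\le4q_j(w)$ with $q_j$-probability at least $3/4$. On the support of $q_j$ we have $q=q_j/(2J)$, since the components of $q$ have distinct lengths. With $q_j$-probability at least $1/4$, therefore,

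$$|\rho(1,w)|\ge(2^J-1)/5\ge e.$$

These trials have probability at least $1/(32J)\ge\delta$. This proves the claim.

Now consider a padding position. By proposition 3.1, only $\mathrm{pad}_{\mathsf A}$ and $\mathrm{pad}_{\mathsf B}$ can have nonzero marginals. Call these marginals $\hat\mu_{\mathsf A}$ and $\hat\mu_{\mathsf B}$. The latter is exact and positive. The sum over labelings factors at the markers, giving

$$\hat\mu_{\mathsf A}/\hat\mu_{\mathsf B}=(J-1)^{\pm1}Z,\qquad Z=\prod_{i=1}^R\rho(\lambda_i,w_i).$$

Here $R$ is the number of trials, and the cue determines the sign of the exponent.

Apply lemma A.1 with $K=\ln(2J)$ and $\kappa=\delta^4$. With probability at least $1-24K\sqrt\delta\ge1-1/J$,

$$|Z|<1/(2J)\quad\text{or}\quad|Z|>2J.\tag{8}$$

On this event the tagger chooses $\mathrm{pad}_{\mathsf A}$ exactly when $Z>2J$, whatever the cue. The winning marginal exceeds every other by at least $\hat\mu_{\mathsf B}/2$. With absolute-value decoding, the condition becomes $|Z|>2J$.

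The trial observations and the padding length are independent of the true class. Given these quantities, and on event (8), the prediction is wrong with probability $1/2$. The padding length is also independent of (8). The error is therefore at least $\frac12(1-1/J)^2\ge\frac12-\frac1J$. □

**Proof of corollary 5.1.** Split each plain state into $m$ copies. The exit alphabet alone has $m$ symbols, so $n\ge m$. There are therefore arbitrarily small perturbations for which all parameters are positive, every $O^a$ has rank $m$, and every $T^{a|a}$ is invertible.

For such a model, take $\phi$ and $\xi$ to indicate $x_i$. Their conditional mean matrices equal $O^a$. Take $\psi$ and $\upsilon$ to indicate $(a_{i-1},x_{i-1})$, with value zero when $i=1$. The rows with $a_{i-1}=a$ of their conditional mean matrices have the form $O^a\Gamma(T^{a|a})^\top\Gamma'$, with $\Gamma,\Gamma'$ positive diagonal. All four matrices have rank $m$, so both conditions hold.

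As the perturbation tends to zero, sequence probabilities converge. So does $\mathbf E[N]$, because the original transition matrix has spectral radius below one. The token distributions therefore converge in total variation. Consequently, the observable blocks and initial vectors converge uniformly over bounded designs.

For a sufficiently small perturbation, a bounded design of strength at least $2^{1-J/4}$ has strength at least $2^{-J/4}$ on the original model. Its operators on the two models are uniformly bounded and uniformly close.

Fix a finite set of observation sequences of positive probability that carries all but $1/(2J)$ of the original tokens. On this set, the marginals converge uniformly over these designs. On event (8), the decision margin is at least $\hat\mu_{\mathsf B}/2$, which does not depend on the design. Those decisions are therefore unchanged by a small enough perturbation, and the error remains at least $1/2-2/J$. The tagger that copies the cue has error at most $3/J$. □

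**Proof of theorem 6.1.** We use John's theorem (John, 1948): a centrally symmetric convex body in $\mathbb R^r$ contains a centered ellipsoid whose dilation by $\sqrt r$ contains the body. In this proof, $\delta<S^{-2}$ is a parameter chosen at the end.

*State features.* For each label $a$, let

$$\mathcal Z^a=\Big\{\sum_P\psi(P)\alpha(P):|\psi|\le1\Big\},\qquad |v|_a=\sum_F|\beta(F)v|.$$

The sums range over pasts ending in $a$ and futures starting in $a$. The row vector $\beta(F)$ gives the probability of $F$ from each hidden state.

Put $M_{x,a'}=T^{a'|a}\mathrm{diag}(o^a_x)$ and $M_{x,*}=f^a\mathrm{diag}(o^a_x)$. At the stop symbol, let $|\cdot|_*$ be absolute value and $\Pi^*=1$. Then $M_{x,a'}\mathcal Z^a\subseteq\mathcal Z^{a'}$ for $a'\in[l]$, and

$$\sum_{x,a'}|M_{x,a'}v|_{a'}=|v|_a,\tag{9}$$

where the sum includes $a'=*$.

Work in the span of $\mathcal Z^a$. Apply John's theorem to $\mathcal Z^a$, and to the unit ball of $|\cdot|_a$ modulo its kernel. Diagonalizing the two quadratic forms simultaneously gives a basis $(z_i)$ and numbers $\sigma_i\ge0$ such that, for $v=\sum_ic_iz_i$,

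$$\|c\|\le1\ \Rightarrow\ v\in\mathcal Z^a\ \Rightarrow\ \|c\|\le\sqrt m,$$

$$\|(\sigma_ic_i)_i\|\le|v|_a\le\sqrt m\,\|(\sigma_ic_i)_i\|.$$

Since $|\sum_P\alpha(P)|_a=\gamma_a$, the largest $\sigma_i$ is at least $\gamma_a/m\ge S^{-2}$.

Across all labels there are at most $lm$ numbers $\sigma_i$. Hence some $\theta\in\{\delta,\delta^2,\dots,\delta^{lm+1}\}$ has none of them in $(\delta\theta,\theta]$. Keep the coordinates with $\sigma_i>\theta$. At least one is kept at each label.

For each kept coordinate, choose $|\psi_i|\le1$ with $\sum_P\psi_i(P)\alpha(P)=z_i$. The functional $v\mapsto\sigma_ic_i$ is bounded by $|v|_a$. By the Hahn–Banach theorem, it equals $\sum_F\phi_i(F)\beta(F)v$ for some $|\phi_i|\le1$.

With these features, $\Sigma^a=\mathrm{diag}(\sigma_i)/\gamma_a$ over the kept coordinates, and $\Pi^a$ deletes the other coordinates. In particular, for $v$ in the span of $\mathcal Z^a$ and $z\in\mathcal Z^a$,

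$$|\Pi^av|_a\le\sqrt m\,|v|_a,\qquad |(I-\Pi^a)z|_a\le m\delta\theta.\tag{10}$$

*Emission features.* For a destiny $D$ at label $a$, let $e(D)\in\mathbb R^n$ list the probabilities of the sequences obtained by filling in the missing observation. Apply John's theorem, within its span, to the set

$$\mathcal W^a=\Big\{\sum_D\upsilon(D)e(D):|\upsilon|\le1\Big\}.$$

Let $w_i$ be the orthogonal semiaxes of the inscribed ellipsoid. The longest has length at least $\gamma_a/n\ge S^{-2}$, since $\|\sum_De(D)\|_1=\gamma_a$. Keep the axes of length at least $\delta\theta$.

For each kept axis, choose $|\upsilon_i|\le1$ with $\sum_D\upsilon_i(D)e(D)=w_i$, and let $\xi_i(x)=w_i(x)/\|w_i\|$. Then $\Lambda^a=\mathrm{diag}(\|w_i\|)/\gamma_a$, and $Q^a$ is the orthogonal projection onto the kept axes.

Every $w\in\mathcal W^a$ satisfies $\|(Q^a-I)w\|\le\sqrt n\,\delta\theta$. Choosing $\upsilon(D)$ to be the appropriate sign gives, for each $x$,

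$$\sum_D\big|((Q^a-I)e(D))_x\big|\le\sqrt n\,\delta\theta.$$

Let $\tilde M_{x,a'}=\sum_{x'}Q^a(x,x')M_{x',a'}$. Expanding $z\in\mathcal Z^a$ over pasts and applying the triangle inequality yields

$$\sum_{x,a'}|(\tilde M_{x,a'}-M_{x,a'})z|_{a'}\le n^{3/2}\delta\theta.\tag{11}$$

*Error.* A vector $v$ in the span of the kept coordinates has $\|c\|\le|v|_a/\theta$. It therefore lies in $(|v|_a/\theta)\mathcal Z^a$. Combining (10) and (11),

$$\sum_{x,a'}|(\Pi^{a'}\tilde M_{x,a'}-M_{x,a'})v|_{a'}\le\big(\sqrt m\,n^{3/2}+nlm\big)\delta\,|v|_a\le\zeta|v|_a,$$

where $\zeta=2S^3\delta$. The initial error $\sum_a|(I-\Pi^a)\pi^a|_a$ is also at most $\zeta$.

Replace the true steps by the estimated ones, one position at a time from the left. By (9), the total seminorm of the estimated forward vectors after $i$ observations is at most $(1+\zeta)^{i+1}$. The next replacement changes the sequence weights in $\ell_1$ by at most $\zeta$ times this quantity. The total $\ell_1$ error on sequences of length at most $N_0$ is thus at most $(1+\zeta)^{N_0+1}-1$.

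For a given observation sequence and position, let $\mu(a,i)$ be the true marginals. Maximizing $\hat\mu$ in place of $\mu$ loses at most $\sum_a|\hat\mu(a,i)-\mu(a,i)|$. Since $\mathbf E[N]\ge1$, the excess error is at most

$$N_0\big((1+\zeta)^{N_0+1}-1\big)+\mathbf E\big[N\,[[N>N_0]]\big].$$

The last term is at most $S/N_0$. Taking $N_0=\lceil2S/\varepsilon\rceil$ and $\delta=(\varepsilon/S)^C$, for a sufficiently large absolute constant $C$, makes the total at most $\varepsilon$.

Finally, divide $\phi$ and $\psi$ by $\sqrt m$, and $\upsilon$ by $\sqrt n$. The vectors $\xi(x)$ already have norm at most one, so the design is now bounded, and its output is unchanged. Since $\gamma_a\le S$, its strength is at least

$$\delta\theta/S^2\ge\delta^{lm+2}/S^2=(\varepsilon/S)^{O(lm)}.\qquad\square$$
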